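# On the Preservation of Approximate Opacity by Stochastic Simulation Relations: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main abstraction theorem of Liu, Yin, Dimarogonas and Zamani, which transfers approximate opacity from an abstraction to a general Markov decision process (gMDP). That theorem cannot be proved as stated: a four-state example refutes it for every simulation error $\delta\in(0,1)$. We give a two-step proof of its conclusion, with a better probability bound, for causal inputs and under either of two additional hypotheses. The first is that the abstraction is opaque with margin $\delta$. The second is that the relation matches individual transitions. In particular, the original initial-state statement holds for finite abstractions whose nonzero transition probabilities all exceed $\delta$. The same proof covers current-state opacity when secret states are related only to secret states. For initial-state opacity, we also show that the new bound is attained.

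**Index Terms.** Opacity, stochastic control systems, simulation relations, coupling, finite abstractions.

## I. Introduction

A system is opaque if an observer of its outputs cannot be certain that secret behavior has occurred. Liu, Yin, Dimarogonas and Zamani [1] call a stochastic control system $(\varepsilon,\lambda)$-approximate opaque if, with probability at least $\lambda$, its outputs stay within $\varepsilon$ of those of some non-secret trajectory. We call such a trajectory a *witness*, and we abbreviate the property to *$(\varepsilon,\lambda)$-opaque*.

Their main theorem concerns a system $\Sigma$ and an abstraction $\hat\Sigma$, linked by a simulation relation with output error $\rho$ and one-step probability error $\delta$. For a horizon $n$ with $\gamma:=1-(1-\delta)^n\le\lambda$, it asserts that

$$
\hat\Sigma\text{ is }(\varepsilon,\lambda)\text{-opaque}\ \Longrightarrow\ \Sigma\text{ is }\big(\varepsilon+2\rho,\,(1-\gamma)(\lambda-\gamma)\big)\text{-opaque}.\tag{1}
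$$

This is [1, Thm. 5.5] for initial-state opacity and [1, Thm. 5.9] for current-state opacity.

**Our contribution.** We do not prove (1) at its stated generality, because it is false (Proposition 4.3). A witness may use a transition of probability at most $\delta$, and the relation allows that transition to be missing from $\Sigma$.

Theorem 4.4 gives the stronger bound $\lambda-\gamma$ under either of two hypotheses that exclude this failure. It covers Borel state and input spaces and causal inputs. In the initial-state case, the first hypothesis leaves the relation of [1] unchanged and concerns only the abstraction. For finite abstractions, it describes exactly the trajectories whose security survives every relation with output error zero and probability error $\delta$ (Proposition 4.6). In the current-state case, we require that secret states be related only to secret states.

The proof consists of one coupling and one deterministic induction, and it treats both kinds of opacity together. The argument in [1] uses expansions and contractions of output events, a two-sided estimate for such events, a lemma translating between state and output events, and a second probability estimate for the witness. None of these is needed here, and no result of [1] is used.

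**Related works.** Our coupling is the standard one for the $\delta$-lifted relations of Haesaert, Soudjani and Abate [2]. Bian and Abate [3] proved that $1-(1-\delta)^n$ is the sharp trace-distance bound for approximately bisimilar Markov chains. Carrying a witness through a relation is the method of Zhang, Yin and Zamani [4]. Its metric form, with the loss $2\rho$, is due to Yin, Zamani and Liu [5]. Our transition-matching hypothesis comes from these two non-stochastic works.

Bérard, Kouchnarenko, Mullins and Sassolas [6, Sec. 3.2] observed for interval Markov chains that deleting a rare transition can raise the disclosure probability from zero to one. Our counterexample applies that mechanism to (1). They also proved that disclosure is monotone under exact simulation. Cui et al. [7] recently studied probabilistic opacity through certificates, without abstractions. We know of no earlier correction of (1).

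**Organization.** Sections II and III fix the model and the notions of opacity. Section IV states the results, and Section V applies them to quantized linear systems. Section VI concludes. Proofs are collected in the Appendix.

## II. Preliminaries

**Notation.** We write $[a;b]$ for an interval of integers and $\|\cdot\|$ for the infinity norm. Throughout, $n\ge1$, $\varepsilon,\rho\ge0$, $\delta,\lambda\in[0,1]$ and $\gamma=1-(1-\delta)^n$. Our $\rho$ is the parameter $\epsilon$ of [1]. A property holds *with probability at least $\lambda$* if it holds on an event of probability at least $\lambda$.

### A. General Markov Decision Processes

**Definition 2.1.** A gMDP $\Sigma=(X,X_0,X_S,U,T,Y,h)$ consists of:

- Borel subsets $X,U,Y$ of Euclidean spaces, containing the states, inputs and outputs;
- sets $X_0,X_S\subseteq X$ of initial and secret states;
- a Borel transition kernel $T(\cdot\mid x,u)$ and a Borel output map $h:X\to Y$.

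It is *finite* if $X$ and $U$ are finite.

Inputs are *causal*: $u_k$ is drawn from a Borel kernel given $(x_0,u_0,\dots,x_k)$, and then $x_{k+1}$ is drawn from $T(\cdot\mid x_k,u_k)$. Such inputs are admitted in [1, Sec. II], and the value iteration of [1] optimizes over them. The random sequence $(x_0,\dots,x_n)$ is a *run*.

We write $x\to x'$ if $x'$ is a possible successor of $x$. A *trajectory* is a sequence of such steps. In a finite gMDP, $x\to x'$ means that $T(x'\mid x,u)>0$ for some $u$, as in [1, Def. 4.1]. In general, successors may be defined by a noise representation $x'=f(x,u,w)$ or by the supports of $T$. We use only the fact, valid for both conventions, that a run from any state is almost surely a trajectory.

## III. Approximate Opacity for gMDPs

For a sequence of states $\xi=(x_0,\dots,x_n)$, put

$$B_i=\{x\in X:\|h(x)-h(x_i)\|\le\varepsilon\}.$$

A *witness of length $k$* for $\xi$ is a trajectory $(x'_0,\dots,x'_k)$ with $x'_0\in X_0$ and $x'_i\in B_i$ for all $i\le k$. At precision $\varepsilon$, the sequence $\xi$ is

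- *initial-state secure* if it has a witness of length $n$ with $x'_0\notin X_S$;
- *current-state secure* if, for each $k\in[0;n]$, it has a witness of length $k$ with $x'_k\notin X_S$.

**Definition 3.1 (Approximate opacity [1]).** A gMDP is *$(\varepsilon,\lambda)$-initial-state opaque* if, from every $x_0\in X_0\cap X_S$ and under every causal input, its run is initial-state secure with probability at least $\lambda$. It is *$(\varepsilon,\lambda)$-current-state opaque* if the same holds for current-state security and every $x_0\in X_0$.

In [1], the first notion also ranges over all of $X_0$. This is equivalent, since a run from a non-secret initial state is its own witness.

To protect witnesses against the loss of probability mass $\delta$, define

$$\mathrm{Pre}_\delta(A)=\{x\in X: T(A\mid x,u)>\delta\text{ for some }u\in U\}.$$

**Definition 3.2 (Opacity with a margin).** A *$\delta$-tube of length $k$* for $\xi$ is a sequence of Borel sets $A_i\subseteq B_i$, $i\in[0;k]$, such that

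$$\emptyset\ne A_0\subseteq X_0,\qquad A_i\subseteq\mathrm{Pre}_\delta(A_{i+1})\quad\text{for }i<k.$$

Security and opacity *with margin $\delta$* are defined as above, with $\delta$-tubes in place of witnesses and $A_j\cap X_S=\emptyset$ in place of $x'_j\notin X_S$.

Individual transitions in a tube may be very unlikely. Only their total probability must exceed $\delta$.

**Remark 3.3 (Finite gMDPs).** Set

$$A_n=B_n,\qquad A_i=B_i\cap\mathrm{Pre}_\delta(A_{i+1})\quad\text{for }i<n.\tag{2}$$

Since $\mathrm{Pre}_\delta$ is monotone, these sets contain every $\delta$-tube of length $n$. Hence $\xi$ is initial-state secure with margin $\delta$ exactly when $A_0$ meets $X_0\setminus X_S$. The least probability of this event can be computed by dynamic programming over the finitely many histories. A sufficient test is to run the estimator of [1, Def. 4.1] with $T>\delta$ in place of $T>0$ in the update of the state estimate.

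## IV. Approximate Opacity-Preserving Stochastic Simulation Relations

Let $\Sigma$ and $\hat\Sigma$ be gMDPs with a common output set, and let $R\subseteq X\times\hat X$ be Borel. A *$\delta$-lifting* of two probability measures on $X$ and $\hat X$ is a coupling $L$ of them with $L(R)\ge1-\delta$ [2].

**Definition 4.1 ([1, Def. 5.2]).** The relation $R$ is *$(\rho,\delta)$-InitSOP* (initial-state opacity-preserving) if the following hold.

1. (a) Each state of $X_0\cap X_S$ is related to a state of $\hat X_0\cap\hat X_S$.
   (b) Each state of $\hat X_0\setminus\hat X_S$ is related to a state of $X_0\setminus X_S$.
2. For $(x,\hat x)\in R$, we have $\|h(x)-\hat h(\hat x)\|\le\rho$.
3. For $(x,\hat x)\in R$:
   (a) for each $\hat u$ there is $u$ such that $T(\cdot\mid x,u)$ and $\hat T(\cdot\mid\hat x,\hat u)$ have a $\delta$-lifting;
   (b) for each $u$ there is $\hat u$ with the same property.

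The liftings are required to be Borel kernels in $(x,\hat x,\hat u)$ and $(x,\hat x,u)$, respectively.

**Definition 4.2.** The relation $R$ is *$(\rho,\delta)$-CurSOP* if it satisfies conditions 2 and 3, each initial state of either system is related to an initial state of the other, and

$$(x,\hat x)\in R,\quad x\in X_S\ \Longrightarrow\ \hat x\in\hat X_S.\tag{3}$$

Condition (3) replaces conditions 3(b) and 3(d) of [1, Def. 5.7], which constrain the secrecy of random successors without saying how the noise is quantified. It is the property from which those conditions are derived in the proof of [1, Thm. 6.3]. The counterexample below satisfies both formulations.

### A. Failure of the Original Statement

**Proposition 4.3.** Let $\delta\in(0,1)$, $n\ge1$ and $\varepsilon,\rho\ge0$. There are four-state, single-input gMDPs $\Sigma,\hat\Sigma$ and a relation that is both $(\rho,\delta)$-InitSOP and $(\rho,\delta)$-CurSOP such that, for both kinds of opacity:

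- $\hat\Sigma$ is $(\varepsilon,1)$-opaque;
- $\Sigma$ is not $(\varepsilon+2\rho,\lambda')$-opaque for any $\lambda'>0$.

For these systems, (1) would give $\lambda'=(1-\delta)^{2n}>0$. The proof in [1] fails where it asserts that a chosen abstract witness is followed by a concrete trajectory with probability at least $(1-\delta)^n$. That bound holds for a random abstract run. It need not hold after conditioning on a particular trajectory.

### B. The Corrected Theorem

We say that $R$ *matches transitions* if, whenever $(x,\hat x)\in R$ and $\hat x\to\hat x'$, there is $x'$ with $x\to x'$ and $(x',\hat x')\in R$.

**Theorem 4.4.** Let $R$ be a $(\rho,\delta)$-InitSOP relation between gMDPs $\Sigma$ and $\hat\Sigma$ with causal inputs, and let $\gamma\le\lambda$. Assume one of the following:

- **(A)** $\hat\Sigma$ is $(\varepsilon,\lambda)$-initial-state opaque with margin $\delta$.
- **(B)** $\hat\Sigma$ is $(\varepsilon,\lambda)$-initial-state opaque, and $R$ matches transitions.

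Then $\Sigma$ is $(\varepsilon+2\rho,\lambda-\gamma)$-initial-state opaque. The same holds for current-state opacity if $R$ is instead $(\rho,\delta)$-CurSOP in the sense of Definition 4.2.

Since $\lambda-\gamma\ge(1-\gamma)(\lambda-\gamma)$, this conclusion implies that of (1).

**Corollary 4.5.** Let $\hat\Sigma$ be finite, with all nonzero transition probabilities greater than $\delta$. Then (1) holds for the relations of Definitions 4.1 and 4.2, even with the bound $\lambda-\gamma$.

The corollary includes every finite abstraction when $\delta=0$. Its strict inequality is needed: for $\delta\le1/2$, the smallest nonzero transition probability in our counterexample is exactly $\delta$.

### C. Sharpness

**Proposition 4.6.** Let $\delta\in(0,1)$ and consider initial-state opacity.

1. For all $n\ge1$, $\varepsilon,\rho\ge0$ and $\lambda\in[\gamma,1]$, there are finite systems satisfying the hypotheses of Theorem 4.4 with (A) for which $\lambda-\gamma$ cannot be increased.
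2. Let $\hat\Sigma$ be finite with output set $\mathbb R^q$. Let $\hat\xi$ be a trajectory from a secret initial state that is not secure with margin $\delta$ at precision $\varepsilon$. Then there is a finite $\Sigma$, linked to $\hat\Sigma$ by a $(0,\delta)$-InitSOP relation, which behaves exactly like $\hat\Sigma$ from secret initial states and in which the copy of $\hat\xi$ is not secure at precision $\varepsilon$.

Conversely, Step 2 of the proof of Theorem 4.4 shows that security with margin $\delta$ makes every related concrete sequence secure at precision $\varepsilon+2\rho$. For finite abstractions and $\rho=0$, the margin is therefore the exact condition for individual trajectories. We do not claim that (A) or (B) is necessary for a particular pair of systems.

**Remark 4.7 (Open-loop inputs).** Suppose opacity is defined using only deterministic input sequences. Theorem 4.4 remains valid if the input $\hat u$ in condition 3(b) depends on $u$ alone: use that input at every step of the coupling.

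Without this restriction, the open-loop statement fails even for $\delta=\rho=0$. Take $n=2$, states $s,c_0,c_1,g,b$, inputs $\{0,1\}$, $X_0=\{s,g\}$ and $X_S=\{s\}$. All outputs are zero except $h(b)>\varepsilon$. The states $g,b$ are absorbing, and $s$ moves to $c_0$ or $c_1$ with equal probability. In $\Sigma$, the state $c_j$ moves to $b$ when $u=1$. In $\hat\Sigma$, it moves to $b$ when $u=j$. Otherwise it moves to $g$.

The identity is $(0,0)$-InitSOP and matches transitions. From $s$, every deterministic input gives security probability $1/2$ in $\hat\Sigma$, while $u_1=1$ gives probability zero in $\Sigma$.

## V. Finite Abstractions for Linear gMDPs

Hypothesis (B) holds for a standard class of continuous-state systems. Let

$$x^+=Fx+Gu+w,\qquad h(x)=Cx,\qquad\|F\|<1,$$

with i.i.d. noise, on an invariant state set $X$. Successors are defined by the possible values of $w$.

Let $\Pi:X\to\hat X\subseteq X$ be a Borel quantizer with finite range and $\|\Pi(x)-x\|\le\eta$. Let $\hat U\subseteq U$ be finite, with every input within $\mu$ of $\hat U$. Define the abstraction by $\hat x^+=\Pi(F\hat x+G\hat u+w)$ and $\hat h=h$, and put

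$$r=\frac{\|G\|\mu+\eta}{1-\|F\|},\qquad R=\{(x,\hat x):\|x-\hat x\|\le r\}.$$

If $(x,\hat x)\in R$ and $\|u-\hat u\|\le\mu$, then every common noise value gives

$$\|x^+-\hat x^+\|\le\|F\|r+\|G\|\mu+\eta=r.$$

Thus $R$ matches transitions and satisfies conditions 2 and 3 with $\rho=\|C\|r$ and $\delta=0$. Suppose the abstract initial and secret sets satisfy condition 1. By Theorem 4.4, if $\hat\Sigma$ is $(\varepsilon,\lambda)$-initial-state opaque, then $\Sigma$ is $(\varepsilon+2\|C\|r,\lambda)$-initial-state opaque.

## VI. Conclusion and Discussions

A $\delta$-lifting controls the probabilities of events, but it can remove a witness. Once a margin or transition matching prevents this, opacity transfers by a short argument, and the probability error is paid only once. For fine abstractions and small $\varepsilon$, the margin can be demanding, since each set in a tube must receive mass greater than $\delta$. Hypothesis (B) may then be more useful. We leave open the best bound obtainable from a given finite abstraction when only some of its secure trajectories have a margin.

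## Appendix

**Proof of Proposition 4.3.** Fix $M>\varepsilon+2\rho$. Both systems have states $s,s',t,t'$, initial set $\{s,t\}$ and secret set $\{s,s'\}$.

| State | Output | Next state in $\Sigma$ | Next state in $\hat\Sigma$ |
|---|---|---|---|
| $s$ | $0$ | $s'$ | $s'$ |
| $s'$ | $M$ | $s'$ | $s'$ |
| $t$ | $0$ | $t$ | $t'$ with probability $\delta$, otherwise $t$ |
| $t'$ | $M$ | $t'$ | $t'$ |

Let $R$ be the identity. At $(t,t)$, use the lifting with mass $1-\delta$ on $(t,t)$ and mass $\delta$ on $(t,t')$. At the other related pairs, the two kernels agree. So $R$ satisfies Definitions 4.1 and 4.2.

No transition changes secrecy, so conditions 3(b) and 3(d) of [1, Def. 5.7] hold for every noise value. The standing assumption [1, Eq. (6)] also holds, because $h(s)=h(t)$.

In $\hat\Sigma$, a run from $t$ never visits a secret state and is its own witness. The run $s,s',s',\dots$ has the witness $t,t',t',\dots$, which has the same outputs and is non-secret throughout. Hence $\hat\Sigma$ is $(\varepsilon,1)$-opaque in both senses.

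In $\Sigma$, the run from $s$ has outputs $0,M,M,\dots$. Every trajectory that starts or ends at a non-secret state has constant output $0$ or constant output $M$. It therefore differs from this run by $M$ at time $0$ or time $1$. So the run from $s$ is secure in neither sense at precision $\varepsilon+2\rho$. ∎

**Proof of Theorem 4.4.** Fix a causal input and $x_0\in X_0$, with $x_0$ secret in the initial-state case. Choose a related $\hat x_0\in\hat X_0$, also secret in that case.

*Step 1: Couple the runs.* At time $i$, draw $u_i$ using the given input and the past of $\Sigma$. If $(x_i,\hat x_i)\in R$, take $\hat u_i$ from condition 3(b) and draw $(x_{i+1},\hat x_{i+1})$ from the corresponding lifting.† Otherwise, give $\hat\Sigma$ a fixed input and move the two systems independently.

Given the joint past and the inputs, each next state has the law prescribed by its own kernel. Thus $\xi=(x_i)$ is the given run of $\Sigma$. Likewise, $\hat\xi=(\hat x_i)$ is a run of $\hat\Sigma$ under a causal input, namely the conditional law of $\hat u_i$ given the past of $\hat\Sigma$.

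Each step remains in $R$ with conditional probability at least $1-\delta$, so the pair leaves $R$ by time $n$ with probability at most $\gamma$. Hence, with probability at least $\lambda-\gamma$, all pairs $(x_i,\hat x_i)$ lie in $R$ and $\hat\xi$ is secure, with margin $\delta$ in case (A). Fix such an outcome.

*Step 2: Follow the witness.* Let $A_0,\dots,A_k$ be a tube certifying the security of $\hat\xi$ in case (A), or the singletons of a certifying witness in case (B). Here $k=n$ in the initial-state case, and $k\in[0;n]$ is arbitrary in the current-state case. We claim:

> If $i<k$ and $x$ is related to some $a\in A_i$, then a successor of $x$ is related to a point of $A_{i+1}$.

In case (B), this is transition matching. In case (A), choose $\hat u$ with $\hat T(A_{i+1}\mid a,\hat u)>\delta$. The lifting $L$ from condition 3(a) satisfies

$$L\big(R\cap(X\times A_{i+1})\big)\ge\hat T(A_{i+1}\mid a,\hat u)-\delta>0.$$

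Its first coordinate is almost surely a successor of $x$, which proves the claim.

Choose $a_0\in A_0$ and a related $x'_0\in X_0$. In the initial-state case, take $x'_0\notin X_S$ by condition 1(b). The claim extends $x'_0$ to a trajectory $(x'_0,\dots,x'_k)$ with $(x'_i,a_i)\in R$ for some $a_i\in A_i$. In the current-state case, $a_k\notin\hat X_S$, so $x'_k\notin X_S$ by (3). Finally, for $i\le k$,

$$
\begin{aligned}
\|h(x_i)-h(x'_i)\|&\le\|h(x_i)-\hat h(\hat x_i)\|+\|\hat h(\hat x_i)-\hat h(a_i)\|+\|\hat h(a_i)-h(x'_i)\|\\
&\le\rho+\varepsilon+\rho .
\end{aligned}
$$

Thus $\xi$ is secure at precision $\varepsilon+2\rho$. ∎

† *Measurability of $\hat u_i$.* If $\hat U$ is finite, take the first admissible input. In general, consider the tuples $(x,\hat x,u,\hat u)$ with $(x,\hat x)\in R$ for which the lifting has second marginal $\hat T(\cdot\mid\hat x,\hat u)$. They form a Borel set, since equality of measures can be tested on a countable generating algebra. By the Jankov–von Neumann theorem, a Borel subset of a product of standard Borel spaces has a universally measurable selector on its projection [8, Thms. 18.1 and 21.10]. At each step, this selector agrees almost surely with a Borel function.

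**Proof of Corollary 4.5.** Every step of an abstract witness has probability greater than $\delta$ under some input. The singletons of the witness therefore form a $\delta$-tube, and (A) holds. ∎

**Proof of Proposition 4.6.** *Part 1.* Put $p=(\lambda-\gamma)/(1-\gamma)\in[0,1]$. Both systems have one input, states $s_0,\dots,s_{n-1},g,b$, initial set $\{s_0,g\}$ and secret set $\{s_0\}$. The states $g,b$ are absorbing. All outputs are zero except $h(b)>\varepsilon+2\rho$.

From $s_i$, with probability $\delta$, the system $\hat\Sigma$ moves to $g$ and the system $\Sigma$ moves to $b$. Otherwise both advance. For $i<n-1$, advancing means moving to $s_{i+1}$. For $i=n-1$, it means moving to $g$ with probability $p$ and to $b$ with probability $1-p$. Using the same coin tosses in both systems shows that the identity is $(\rho,\delta)$-InitSOP.

A run from $s_0$ is secure exactly when it avoids $b$, and then $A_i=\{g\}$ is a $\delta$-tube. This has probability $\gamma+(1-\gamma)p=\lambda$ in $\hat\Sigma$, and $(1-\gamma)p=\lambda-\gamma$ in $\Sigma$.

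*Part 2.* Form the sets $B_i$ and $A_i$ of (2) for $\hat\xi$ in $\hat\Sigma$. By assumption, $A_0$ contains no non-secret initial state.

Let $\Sigma$ have input set $\hat U$ and state set $(\hat X\times[0;n])\cup\{\bot\}$. The state $(z,i)$ has the output and secrecy of $z$. The state $\bot$ is absorbing and non-secret, and its output is farther than $\varepsilon$ from every value of $\hat h$. Place the secret initial states of $\hat\Sigma$ in layer $n$ and the non-secret ones in layer $0$. Layer $n$ evolves as a copy of $\hat\Sigma$.

From $(z,i)$ with $i<n$, under input $u$, draw $z'$ from $\hat T(\cdot\mid z,u)$. Move to $\bot$ if $z\notin\mathrm{Pre}_\delta(A_{i+1})$ and $z'\in A_{i+1}$. Otherwise move to $(z',i+1)$. The move to $\bot$ has probability at most $\delta$. Hence relating each $(z,i)$ to $z$ gives a $(0,\delta)$-InitSOP relation.

Suppose the copy of $\hat\xi$ in layer $n$ has a witness of length $n$ from a non-secret initial state. This witness avoids $\bot$, so it has the form $(z_0,0),\dots,(z_n,n)$, with $z_i\in B_i$ and $z_0\notin A_0$. If $i<n$ and $z_i\in B_i\setminus A_i$, then $z_i\notin\mathrm{Pre}_\delta(A_{i+1})$, and the construction forces $z_{i+1}\notin A_{i+1}$. By induction, $z_n\notin A_n=B_n$, a contradiction. ∎
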